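\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Hybrid Feedback with $\Theta(n)$ Modes for Global Navigation\\ along Exactly Shortest Paths among Analytic Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a point-mass robot in a known, connected free space of $\R^n$ with compact real-analytic boundary. The number, shape and topology of the obstacles are otherwise arbitrary. We prove the existence of a well-posed hybrid feedback with at most $6n+1$ modes that is safe and makes the target globally asymptotically stable (GAS). If the controller starts in one fixed mode and jumps have priority over flows, the robot follows a \emph{globally shortest path from every initial position}, with a velocity that is Lipschitz in time. A larger number of modes, still depending only on $n$, makes the priority rule unnecessary. The order $n$ is optimal, since a single spherical obstacle already requires $n$ modes. The flow map may be set-valued, which we show to be unavoidable for $n\geq3$.
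\end{abstract}

\section{INTRODUCTION}
Navigation functions \cite{KR} bring a robot to its target from almost every position in a sphere world, and the topology of the free space prevents a smooth feedback from doing so from every position. Hybrid feedback overcomes this obstruction. GAS has been obtained for one ball \cite{BBD19}, for ellipsoids \cite{BBD22}, for convex obstacles in $\R^n$ \cite{SawantN}, and for non-convex planar obstacles \cite{Sawant2}. A recent design for discs, with an extension to unicycles, is given in \cite{ZBP}. These controllers do not minimize path length. Cheniouni, Berkane and Tayebi \cite[Theorem~1]{CBT} proved safety and GAS for a three-mode controller in the exterior of a single ball. Their controller generates shortest paths when its initial mode and, for $n\geq3$, two virtual destinations are selected as functions of the initial position. They proposed multiple obstacles of complex shape as an extension. Their later work \cite{CBT2} treats several balls, with maneuvers that are locally optimal. For general control systems, nearly time-optimal robust stabilization is achieved in \cite{PT,AB}. These designs accept a positive loss of optimality, and the number of modes or patches is not bounded in terms of the dimension. Regular syntheses \cite{Bolt,Brun} are exactly optimal, but their discontinuous feedbacks can acquire sliding motions and equilibria when regularized.

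In this paper, we extend the safety, stability and optimality results of \cite{CBT} to every connected free space with compact analytic boundary. One controller with at most $6n+1$ modes, started in one fixed mode and run with priority to jumps, generates shortest paths from all positions. Thus $13$ modes suffice in the plane and $19$ in space, however many obstacles there are. We also prove that $n$ modes can be necessary. In contrast with \cite{CBT}, the controller is not given in closed form: it is built from the shortest paths of the known environment.

Several tools come from earlier work. Feedback design through subanalytic stratifications goes back to \cite{Brun,Suss1}. Albrecht and Berg \cite{AlB} showed that a shortest path has finitely many switch points on an analytic obstacle; see also \cite{Yang}. We need a uniform form of this fact only as an auxiliary lemma, and derive it by Sussmann's argument for bang-bang controls \cite{Suss2}. Our control law combines a nearest-point construction, as in proximal aiming \cite{CLSW}, with a barrier-function correction \cite{Ames}. The count of modes uses a general-position argument in the spirit of \cite{Ostrand}. Decompositions into sets with continuous choices of shortest paths are studied, without closed-loop dynamics, in \cite{RM}. The contributions are the decomposition in Lemmas \ref{lem:reduce} and \ref{lem:layers}, its realization by a well-posed hybrid system, and the lower bound.

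\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{S}^{n-1}$ for the unit sphere, and $\mathcal{B}(x,r)$ for a closed ball. The interior, closure, boundary and convex hull of $A$ are $\mathring A$, $\overline A$, $\partial A$ and $\conv A$. A map $v:A\to\mathbb{S}^{n-1}$ is \emph{one-sided Lipschitz} (OSL) if, for some $L$ and all $p,p'\in A$,
\begin{equation}\label{osl}
(v(p)-v(p'))^\top(p-p')\leq L\|p-p'\|^2 .
\end{equation}
Since $v$ is bounded, a locally OSL map is OSL on each compact subset of $A$.

\emph{Definable} means globally subanalytic. We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item Semialgebraic sets, compact analytic submanifolds, and restrictions of analytic maps to compact definable sets are definable. So is any set described by a first-order formula in definable data. A definable subset of $\R$ is a finite union of points and intervals.
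\item A definable family of nonempty sets has a definable selection. Closure and definable maps do not increase dimension. A family of sets of dimension at most $j$ over a base of dimension $k$ has dimension at most $j+k$.
\item A definable set has a finite partition into connected definable analytic manifolds (\emph{strata}), compatible with finitely many given definable subsets, on which finitely many given definable maps are analytic. For a closed set, one can require that $\overline S\setminus S$ be a union of strata of smaller dimension for each stratum $S$, and that \emph{Whitney's conditions} hold. These say that if $y_i\in S$ and $a_i\in E$ tend to a point $x$ of another stratum $E$, $T_{y_i}S\to\mathcal{T}$, and $(y_i-a_i)/\|y_i-a_i\|\to e$, then $\mathcal{T}$ contains $e$ and $T_xE$.
\end{itemize}

For hybrid systems we follow \cite{GST}. The \emph{basic conditions} \cite[Assumption~6.5]{GST} ask for closed flow and jump sets, and for outer semicontinuous, locally bounded flow and jump maps with nonempty values, those of the flow map being convex. A set is \emph{forward invariant} if every maximal solution starting in it is complete and stays in it. A solution \emph{gives priority to jumps} if, on each interval of flow, it lies outside the jump set except possibly at the final instant.

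\section{Problem Formulation}
The robot obeys $\dot x=u$ in a free space $\X\subset\R^n$, $n\geq2$.
\begin{assumption}\label{ass}
The set $\X$ is a closed, connected, $n$-dimensional submanifold with boundary of $\R^n$, and $\partial\X$ is a nonempty compact real-analytic hypersurface. The target is $0\in\mathring\X$.
\end{assumption}

The set $\X$ may be bounded or unbounded. Sphere worlds and ellipsoid worlds are included, as are non-convex and knotted obstacles. Let $\X^*:=\X\setminus\{0\}$, and let $d(x)$ be the least length of a path in $\X$ from $x$ to $0$. A \emph{shortest path} is a unit-speed path $\sigma:[0,d(x)]\to\X$ from $x$ to $0$.

We seek a hybrid feedback with finitely many modes, and no other memory, that satisfies the basic conditions. It must be safe and stabilizing from all initial states, and must generate a shortest path from every position when started in a designated mode.

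\section{Sets Definition}
Let $h$ be the signed distance to $\partial\X$, positive in $\mathring\X$. It is analytic near $\partial\X$, where we set $\nu:=\nabla h$.

Shortest paths exist and have Lipschitz derivatives. Their acceleration vanishes off $\partial\X$ and is normal to $\partial\X$ at almost every contact time \cite{ABB,Canino}; see also \cite{ACS}. Hence $\|\sigma''\|\leq\kappa$ for a constant $\kappa>0$ depending only on $\X$. In particular, shortest paths whose starting points converge in $\X^*$ have a subsequence converging in $C^1$ to a shortest path. A unit-speed arc along which $d$ decreases at unit rate, followed by any shortest path from its endpoint, is a shortest path.

\begin{lemma}\label{lem:def}
Under Assumption \ref{ass}, the shortest paths form a definable family, and $d$ is definable.
\end{lemma}
\begin{proof}
See Appendix \ref{app:def}.
\end{proof}

We use the following objects.
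\begin{itemize}
\item For $x\in\X^*$, the set $\Lambda(x)$ of \emph{optimal directions} consists of the initial velocities of shortest paths from $x$.
\item A \emph{transit point} is a point $\sigma(s)\neq0$ of a shortest path with $s>0$. It has only one optimal direction, since concatenation would otherwise give a shortest path with a corner.
\item A \emph{star} is a closed definable set $A\subset\X$ containing $0$, each point of which is joined to $0$ by a shortest path of $\X$ that lies in $A$. The closure of the union of a definable family of shortest paths, with $0$ adjoined, is a star.
\item For a star $A$, the set $\Lambda_A(x)\subset\Lambda(x)$ consists of the initial velocities of the shortest paths from $x$ that lie in $A$. The graphs of $\Lambda$ and $\Lambda_A$ are closed over $\X^*$.
\item A star $A$ is \emph{regular} at $x\neq0$ if $\Lambda_A$ is single-valued and OSL on a neighborhood of $x$ in $A$. It is then continuous on that neighborhood.
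\end{itemize}

Projecting a segment onto $\X$ joins nearby points $y,z\in\X$ by a path of length $\|y-z\|+O(\|y-z\|^2)$. Thus $d$ is locally Lipschitz. Take $z=\sigma(s)$, where $\sigma$ leaves $x$ in direction $v\in\Lambda(x)$ and $s=\|y-x\|^{2/3}$. Since
$\|y-z\|\leq s-v^\top(y-x)+\|y-x\|^2/(2s)+\kappa s^2/2$, we obtain
\begin{equation}\label{firstvar}
d(y)\leq d(x)-v^\top(y-x)+o(\|y-x\|),\quad y\in\X .
\end{equation}
This has two consequences. First, if $d$ is differentiable along a manifold $S\subset\X^*$, then \emph{every $v\in\Lambda(x)$, $x\in S$, has tangential component $-\nabla_Sd(x)$}. Second, if $y$ is an absolutely continuous curve in $\X^*$ with $y'\in\conv\Lambda(y)$, then
\begin{equation}\label{decay}
(d\circ y)'=-\|y'\|^2\quad\text{almost everywhere}.
\end{equation}
Indeed, \eqref{firstvar} with time increments of both signs gives $(d\circ y)'=-v^\top y'$ for each $v\in\Lambda(y)$, and one averages over $v$.

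The next lemma lowers the dimension of any star in two regular steps, however many strata it has.
\begin{lemma}\label{lem:reduce}
Let $A$ be a star with $\dim A\leq k$, where $k\geq1$. There are stars $A\supset A'\supset T$, with $\dim T\leq k-1$, such that $A$ is regular on $A\setminus A'$ and $A'$ is regular on $A'\setminus T$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reduce}.
\end{proof}

Fix $r>0$ with $\mathcal{B}(0,2r)\subset\mathring\X$. A \emph{layering with speed bound $b>0$} is a chain of closed sets
\begin{equation}
\mathcal{B}(0,r)=\X_0\subset\X_1\subset\dots\subset\X_K=\X
\end{equation}
with maps $v_m:\mathcal{S}_m\to\mathbb{S}^{n-1}$ on the \emph{layers} $\mathcal{S}_m:=\X_m\setminus\X_{m-1}$ that satisfy the conditions below. Here $\Lambda_m$ is the set-valued map whose graph is the closure of the graph of $v_m$.
\begin{itemize}
\item[L1)] From each $p\in\mathcal{S}_m$ there is a shortest path with initial velocity $v_m(p)$ and an initial arc in $\mathcal{S}_m$.
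\item[L2)] The map $v_m$ is continuous and locally OSL.
\item[L3)] Every absolutely continuous curve $y$ in $\overline{\mathcal{S}}_m$ with $y'\in\conv\Lambda_m(y)$ has $\|y'\|\geq b$ almost everywhere.
\end{itemize}
By L1, $\Lambda_m\subset\Lambda$. Empty layers are always discarded.

\begin{lemma}\label{lem:layers}
Under Assumption \ref{ass}, there exist
\begin{itemize}
\item[a)] a layering with $K\leq6n$ and some $b>0$;
\item[b)] a layering with $K\leq2n(n+1)^n$ and $b=1$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:layers}.
\end{proof}

\section{Control Design}
Regularizing the memoryless optimal feedback creates an equilibrium wherever $0\in\conv\Lambda(x)$. We avoid this by assigning one mode to each layer. Mode $m\geq1$ acts on a neighborhood of $\mathcal{S}_m$ whose width shrinks to zero at $\X_{m-1}$. Mode $0$ performs the final straight approach.

\subsection{Hybrid Control}
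Fix a layering and a gain $\gamma>0$. Choose $\bar\rho\in(0,1]$ such that $h$ is analytic near $\{|h|\leq2\bar\rho\}$. For $m\geq1$, set
\begin{align*}
\rho_m(x)&:=\dist(x,\mathcal{S}_m),\\
\eta_m(x)&:=\min\{\dist(x,\X_{m-1}),\,1/(1+\|x\|)\}.
\end{align*}
For $x\in\X$ with $\rho_m(x)\leq\bar\rho$, define
\begin{multline}\label{U}
U_m(x):=\conv\{v+\mu_m(x,v)\nu(x)\mid p\in\overline{\mathcal{S}}_m,\\ \|x-p\|=\rho_m(x),\ v\in\Lambda_m(p)\}.
\end{multline}
The term $\mu_m\nu$ is zero if $h(x)\geq\rho_m(x)^2$. Otherwise,
\begin{equation}
\mu_m(x,v):=\max\Big\{0,\,-\nu(x)^\top v-\frac{h(x)}{\rho_m(x)^2}\Big\}.
\end{equation}
Thus the robot copies the direction at a nearest point of the layer, with a safety correction that vanishes on the layer. The control is
\begin{equation}\label{ctrl}
u\in\mathcal{U}(x,m):=\begin{cases}\{-\gamma x\},&m=0,\\ \gamma\,d(x)\,U_m(x),&m\geq1.\end{cases}
\end{equation}
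The flow and jump sets of the modes are
\begin{subequations}\label{sets}
\begin{align}
\mathcal{F}_0&:=\mathcal{B}(0,2r),\qquad \mathcal{J}_0:=\X\setminus\mathring{\mathcal{F}}_0,\\
\mathcal{F}_m&:=\{x\in\X\mid\rho_m(x)\leq\omega_m(\eta_m(x))\},\\
\mathcal{J}_m&:=\{x\in\X\mid\rho_m(x)\geq\omega_m(\eta_m(x))\},
\end{align}
\end{subequations}
where the width $\omega_m$ is provided by the following lemma.

\begin{lemma}\label{lem:width}
Let $m\geq1$. The map $U_m$ has a closed graph and nonempty convex values in $\mathcal{B}(0,1)$. For $x\in\partial\X$, every $f\in U_m(x)$ satisfies $\nu(x)^\top f\geq0$. Moreover, there is a continuous $\omega_m:[0,1]\to[0,\bar\rho]$, vanishing exactly at $0$, such that every solution of $y'\in U_m(y)$, $y\in\mathcal{F}_m$, starting at time $0$
\begin{itemize}
\item[i)] stays in $\overline{\mathcal{S}}_m$ if it starts there;
\item[ii)] has a bounded interval of definition.
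\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:width}.
\end{proof}

The mode is a cyclic counter, and the closed-loop system is
\begin{subequations}\label{CL}
\begin{align}
&\dot x\in\mathcal{U}(x,m),\quad\dot m=0,&&x\in\mathcal{F}_m,\\
&x^+=x,\quad m^+=M(m),&&x\in\mathcal{J}_m,
\end{align}
\end{subequations}
where $M(m):=m-1$ for $m\geq1$ and $M(0):=K$.

\section{Main Result}
Let $\mathcal{K}:=\X\times\{0,\dots,K\}$ and $\mathcal{A}:=\{0\}\times\{0\}$. We begin with well-posedness and safety.

\begin{lemma}\label{lem:wp}
System \eqref{CL} satisfies the basic conditions, its flow and jump sets cover $\mathcal{K}$, and $\mathcal{K}$ is forward invariant. From each state in $\mathcal{K}$ there is a complete solution that gives priority to jumps.
\end{lemma}
\begin{proof}
See Appendix \ref{app:wp}.
\end{proof}

\begin{theorem}\label{the1}
Let Assumption \ref{ass} hold, and build \eqref{CL} from the layering of Lemma \ref{lem:layers}a), so that it has at most $6n+1$ modes. Then:
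\begin{itemize}
\item[i)] The set $\mathcal{K}$ is forward invariant.
\item[ii)] The set $\mathcal{A}$ is GAS, and every solution has at most $2K+1$ jumps.
\item[iii)] For every $x_0\in\X$, every maximal solution from $(x_0,K)$ that gives priority to jumps satisfies
\begin{equation}\label{opt}
x(t,j)=\sigma\big((1-e^{-\gamma t})\,d(x_0)\big)
\end{equation}
for a shortest path $\sigma$ from $x_0$. Its velocity is Lipschitz in $t$, including across jumps.
\end{itemize}
With the layering of Lemma \ref{lem:layers}b), there are at most $2n(n+1)^n+1$ modes, items i) and ii) still hold, and item iii) holds for all maximal solutions from $(x_0,K)$, with no priority rule.
\end{theorem}
\begin{proof}
See Appendix \ref{app:the1}.
\end{proof}

The next theorem shows what cannot be improved, already in the setting of \cite{CBT}.

\begin{theorem}\label{the2}
Let $\X$ be the complement of an open ball in $\R^n$, with $0\in\mathring\X$. Consider a hybrid system on $\X\times\mathcal{Q}$, with $\mathcal{Q}$ finite, that satisfies the basic conditions and whose flow and jump sets cover $\X\times\mathcal{Q}$. Suppose that flows preserve the mode, jumps preserve the position, and $x\to0$ along every complete solution.
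\begin{itemize}
\item[i)] Suppose that from every position some solution, in some initial mode, traces a shortest path. Then $|\mathcal{Q}|\geq n$, and for $n\geq3$ the flow map is not single-valued.
\item[ii)] There is an initial state from which no solution traces a shortest path.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:the2}.
\end{proof}

\begin{rem}
With priority to jumps, the least number of modes that suffices for all free spaces satisfying Assumption \ref{ass} therefore lies between $n$ and $6n+1$. Theorem \ref{the2} also shows that the set-valued flow map (for $n\geq3$) and the initialization of the mode cannot be removed from Theorem \ref{the1}. It explains why the virtual destinations of \cite{CBT} have to depend on the initial position when $n\geq3$.
\end{rem}

Algorithm \ref{alg1} describes the execution with priority to jumps. Along it, the input is uniquely determined: it is $\gamma d(x)v_m(x)$ for $m\geq1$ and $-\gamma x$ for $m=0$.
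\begin{algorithm}
\caption{Execution of the hybrid control \eqref{ctrl}}\label{alg1}
\begin{algorithmic}[1]
\STATE Construct the layering and the sets \eqref{sets} from $\X$ and the target. Set $m=K$.
\STATE At each instant, replace $m$ by $M(m)$ until $x\notin\mathcal{J}_m$.
\STATE Apply $u\in\mathcal{U}(x,m)$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}
In a known connected free space with compact analytic boundary, safety, GAS and exactly shortest paths from every position can be achieved by one well-posed hybrid feedback started in a fixed mode. With priority to jumps, the worst-case number of modes is $\Theta(n)$, independently of the obstacles. This is an existence result, and we make no claim about the cost of computing the layers. The exact number of modes, the least number without a priority rule, and non-analytic boundaries are left open.

\section{APPENDIX}
\subsection{Proof of Lemma \ref{lem:def}}\label{app:def}
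Near $\partial\X\times\mathbb{S}^{n-1}$, let $g_j(x,v):=\partial_s^jh(x+sv)|_{s=0}$. Rings of analytic germs are Noetherian. Each point of this compact set therefore has a neighborhood on which $g_{k+1}=\sum_{j=2}^ka_jg_j$, for some $k\geq2$ and bounded analytic functions $a_j$. Take a finite cover. For small $\tau>0$, the lift $(\sigma,\sigma')$ of any arc of a shortest path that has length at most $\tau$ and meets $\partial\X$ lies in one of these neighborhoods.

Along such an arc, put $z_j:=g_j(\sigma,\sigma')$. At almost every contact time, $0=(h\circ\sigma)''=z_2+\nu^\top\sigma''$. Hence $\|\sigma''\|\leq|z_2|$ almost everywhere. Since $z_j'=z_{j+1}+\partial_vg_j\,\sigma''$, the vector $z=(z_2,\dots,z_k)$ solves $z'=B(s)z$. Here $B$ is measurable and uniformly bounded, with ones on the superdiagonal and zeros above it.

For small $\tau$, the fundamental matrix stays close to the identity. It thus factors as $LU$, with $L$ lower triangular with positive diagonal and $U$ unit upper triangular. The vector $\zeta:=L^{-1}z$ solves $\zeta'=U'U^{-1}\zeta$, and
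\[
U'U^{-1}=L^{-1}BL-L^{-1}L'.
\]
The left side is strictly upper triangular, and the right side vanishes above the superdiagonal. Hence $\zeta_j'=(L_{j+1,j+1}/L_{jj})\zeta_{j+1}$ for $j<k$, and $\zeta_k'=0$. By Rolle's theorem, $z_2=L_{22}\zeta_2$ either vanishes identically or has at most $k-2$ zeros.

In the first case the arc is straight. In the second, consider a maximal interval off $\partial\X$ whose endpoints are interior to the arc. The derivative $(h\circ\sigma)'$ vanishes at both endpoints, so $(h\circ\sigma)''=z_2$ has a zero inside. The arc thus consists of at most $2k+1$ segments and geodesics of $\partial\X$.

After its first contact, a shortest path has length at most $\max_{\partial\X}d$. Every shortest path is therefore a concatenation of a uniformly bounded number of segments and of boundary geodesics of bounded length. The geodesic flow of $\partial\X$ is analytic, so the concatenations of this form that lie in $\X$ and end at $0$ make up a definable family with definable length. Minimality of the length is a first-order condition.

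\subsection{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
\textbf{Step 1: the star $T$.} Take a Whitney stratification of $A$, compatible with $\partial\X$ and $\{0\}$, with $d$ analytic on each stratum. Call the $k$-dimensional strata \emph{top strata}. A top stratum $S$ is open in $A$, so $\Lambda_A$ is tangent to it. By \eqref{firstvar}, $\Lambda_A=\{-\nabla_Sd\}$ on $S$, and $A$ is regular there. The integral curves of $v:=-\nabla_Sd$, called \emph{orbits}, are arcs of shortest paths. They are segments if $S\subset\mathring\X$ and boundary geodesics if $S\subset\partial\X$.

Choose definably a shortest path $\sigma_a\subset A$ from each $a\in A\setminus\{0\}$, and put $v(a):=\sigma_a'(0)$. Call a $(k-1)$-dimensional stratum $E\neq\{0\}$ \emph{tangential} if $\|\nabla_Ed\|\equiv1$. On any other such stratum, analyticity gives $\|\nabla_Ed\|<1$ outside a set of dimension at most $k-2$. Where this inequality holds, no optimal direction is tangent to $E$. The path $\sigma_a$ then enters a top stratum at once, and it begins as one of the curves
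\[
P(a,s):=a+sv(a),\qquad Q(a,s):=\exp^{\partial\X}_a(sv(a)).
\]
The curve $Q$ is defined when $a\in\partial\X$ and $v(a)$ is tangent to $\partial\X$.

Remove from each non-tangential stratum a relatively closed definable set of dimension at most $k-2$, so that the following hold locally on what remains.
\begin{itemize}
\item $\|\nabla_Ed\|<1$, $v$ is analytic, and $Q$ is defined everywhere or nowhere.
\item Either all paths $\sigma_a$ enter $\mathring\X$, in which case we put $R:=P$, or all of them begin in $\partial\X$, in which case we put $R:=Q$.
\item If $Q$ is defined, then either $Q\equiv P$, or
\begin{equation}\label{contact}
Q(a,s)-P(a,s)=s^jW(a,s)
\end{equation}
with a constant $j\geq2$, $W$ analytic, and $W(a,0)\neq0$.
\end{itemize}
The first two items follow by stratifying again. For the third, take on each connected piece the first Taylor coefficient of $Q-P$ in $s$ that is not identically zero, and remove its zero set. Since $\partial_s^2(Q-P)$ is normal to $\partial\X$ at $Q$, the vector $W(a,0)$ is normal to $\partial\X$ at $a$.

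Let $\mathcal{E}$ be the union of the remaining parts. Let $N$ be the union of the removed sets and of the strata of dimension at most $k-2$. Define $T$ as the union of $\{0\}$, the tangential strata, and the closure of the union of the paths $\sigma_a$, $a\in N$. Then $T$ is closed and definable, and $\dim T\leq k-1$. On a tangential stratum, the integral curves of $-\nabla_Ed$ are arcs of shortest paths, and they reach $N$ after finite length. Hence $T$ is a star. Every point of $A\setminus T$ lies in $\mathcal{E}$ or in a top stratum.

\textbf{Step 2: the star $A'$.} From each point of $\mathcal{E}\setminus T$, form a \emph{selected arc} by the following rule. At a point $a\in\mathcal{E}$, follow $\sigma_a$ into a top stratum. In a top stratum, follow the orbit. Stop on reaching $T$.

The arc reaches $T$ after finitely many steps. Otherwise it would extend to a shortest path meeting $\mathcal{E}$ at infinitely many isolated times, contrary to Lemma \ref{lem:def}. The rule is a first-order condition on arcs of shortest paths, so the selected arcs form a definable family.

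Let $A'$ be the closure of the union of $T$ and all selected arcs. It is a star with $T\cup\mathcal{E}\subset A'\subset A$. Thus $A\setminus A'$ lies in the top strata, where $A$ is regular. Since $\Lambda_{A'}\subset\Lambda_A$, the star $A'$ is regular at its points in top strata. It remains to treat a point $x\in\mathcal{E}\setminus T$. Let $E$ be its stratum.

\textbf{Step 3: the shape of $A'$ near $x$.} Near $x$, each $y\in A\setminus E$ lies in a top stratum. Let $e(y)$ be the unit vector pointing to $y$ from its nearest point in $E$. We claim that $|v(y)^\top e(y)|\geq\alpha$ near $x$, for some $\alpha>0$.

Indeed, let $y_i\to x$ in a top stratum $S$, with $T_{y_i}S\to\mathcal{T}$, $e(y_i)\to e$ and $v(y_i)\to w$. Whitney's conditions and a dimension count give the orthogonal sum $\mathcal{T}=T_xE\oplus\R e$. The vector $w$ belongs to $\mathcal{T}\cap\Lambda(x)$ and is not tangent to $E$. Hence $w^\top e\neq0$, which proves the claim.

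Consequently, the orbit through $y$ reaches a point $a\in E$, forward or backward, within length $\dist(y,E)/\alpha$.
\begin{itemize}
\item If it does so forward, then $a$ is a transit point, and the orbit arrives with direction $v(a)$. So $y=P(a,s)$ or $y=Q(a,s)$ with $s<0$.
\item If it does so backward and $y$ is on a selected arc, then that arc entered the top stratum at $a$ along $\sigma_a$. So $y=R(a,s)$ with $s>0$.
\end{itemize}
Near $x$, the selected arcs, and hence $A'$, therefore lie in
\[
\Omega:=P(\{s\leq0\})\cup Q(\{s\leq0\})\cup R(\{s\geq0\}),
\]
where $\xi=(a,s)$ ranges over a small compact neighborhood of $(x,0)$ in $E\times\R$. The set with $Q$ is omitted if $Q$ is undefined.

The maps $P$ and $Q$ are embeddings there, because $v(x)\notin T_xE$. In case \eqref{contact}, $W(a,0)$ is orthogonal to the image of $DP(a,0)$, which is tangent to $\partial\X$. Thus
\begin{equation}\label{bilip}
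(\xi,\lambda)\mapsto P(\xi)+\lambda W(\xi)\quad\text{is bi-Lipschitz}
\end{equation}
near $(x,0,0)$, and the images of $P$ and $Q$ meet only at $s=0$. In all cases, $\partial_sP$ and $\partial_sQ$ define a continuous field $\hat v$ on $\Omega$ that equals the velocity of the selected arcs near $x$.

Since $\Lambda$ has a closed graph, $\hat v(y)\in\Lambda(y)$ for $y\in A'$ near $x$. Each element of $\Lambda_{A'}(y)$ is a limit of the unique optimal directions at transit points in $A'$ that tend to $y$. Therefore $\Lambda_{A'}(y)=\{\hat v(y)\}$.

\textbf{Step 4: the OSL estimate.} The field $\hat v$ is Lipschitz on the part of $\Omega$ parametrized by $P$, and on the part parametrized by $Q$. It remains to consider $p=P(\xi)$ and $p'=Q(\xi')$ in case \eqref{contact}, with $\xi=(a,s)$ and $\xi'=(a',s')$. Put $\Delta:=\|p-p'\|$. By \eqref{bilip}, $\|\xi-\xi'\|+|s'|^j=O(\Delta)$. Hence
\begin{align*}
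\hat v(p')-\hat v(p)&=j(s')^{j-1}W(\xi')+O(\Delta),\\
p'-p&=P(\xi')-P(\xi)+(s')^jW(\xi').
\end{align*}
Since $W^\top DP$ vanishes at $s=0$, we also have
\[
W(\xi')^\top(P(\xi')-P(\xi))=O(|s'|\Delta+\Delta^2).
\]
It follows that
\[
(\hat v(p')-\hat v(p))^\top(p'-p)=j(s')^{2j-1}\|W(\xi')\|^2+O(\Delta^2).
\]
If $s'\leq0$, the first term on the right is nonpositive. If $s'>0$, then $R=Q$, so $s\leq0$ and $s'\leq\|\xi-\xi'\|=O(\Delta)$. The first term is then $O(\Delta^2)$. This proves \eqref{osl}, so $A'$ is regular at $x$.

\subsection{Proof of Lemma \ref{lem:layers}}\label{app:layers}
\textbf{Item a).} Applying Lemma \ref{lem:reduce} $n$ times gives stars
\[
\X=Y_1\supset Y_2\supset\dots\supset Y_{2n+1}=\{0\},
\]
with $Y_l$ regular on $D_l:=Y_l\setminus Y_{l+1}$. For $x\in D_l$, put $\ell(x):=l$, let $v(x)$ be the element of $\Lambda_{Y_l}(x)$, and let $\sigma_x$ be a shortest path from $x$ in $Y_l$. The sets $D_l$ have properties L1 and L2. We now regroup their points to obtain L3 as well.

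\textbf{Step 1: test vectors.} For each $l\leq2n$, choose definably a nearest point $p_l(x)$ of $x\in\X$ in $Y_l$. Put $V_l(x):=v(p_l(x))$ if $p_l(x)\in D_l$, and let $V_l(x)$ be a fixed unit vector otherwise. As a map on $\X$, $V_l$ is continuous at each point of $D_l$, and it equals $v$ there. Let $\Gamma$ be the closure of the graph of $V:=(V_1,\dots,V_{2n})$. Then
\begin{equation}\label{label}
(x,z)\in\Gamma,\ x\neq0\quad\Longrightarrow\quad z_{\ell(x)}=v(x).
\end{equation}
The set $Z:=\overline{V(\X)}$ is compact and definable, and $\dim Z\leq n$.

There are unit vectors $w_1,\dots,w_{3n}$ such that, for each $z\in Z$, at most $n$ of the numbers $\phi_i(z):=\min_l|w_i^\top z_l|$ vanish. To see this, fix $n+1$ indices. The tuples $(z,w_1,\dots,w_{3n})$ for which the corresponding $\phi_i$ all vanish form a definable set of dimension at most $n+3n(n-1)-(n+1)$. This is less than the dimension of $(\mathbb{S}^{n-1})^{3n}$, so the projections of these finitely many sets do not cover that space.

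The $(n+1)$-th smallest of the $\phi_i$ is continuous and positive on $Z$. Hence, for some $\varepsilon>0$, the set
\[
I(z):=\{i\mid\phi_i(z)>\varepsilon\}
\]
has at least $2n$ elements for every $z\in Z$. Moreover, $I(z')\supset I(z)$ for $z'$ near $z$.

\textbf{Step 2: transport along paths.} Put $\theta:=\varepsilon/(4\kappa)$. Let $G$ be the set of points $\sigma(s)\neq0$ with $\sigma$ a shortest path and $s\geq\theta$. Passing to a tail, one can always take $s=\theta$, so $G$ is closed in $\X^*$. It consists of transit points, and shortest paths from $G$ remain in $G$ until they reach $0$.

Let $\mathcal{W}\subset\X^*\times Z$ be the union of $G\times Z$ and the set of pairs $(\sigma(s),z)$ such that $\sigma$ is a shortest path and
\[
0\leq s\leq\theta,\quad(\sigma(0),z)\in\Gamma,\quad\sigma'(0)\in\{z_1,\dots,z_{2n}\}.
\]
By compactness of shortest paths, $\mathcal{W}$ is closed in $\X^*\times Z$. It contains $(x,V(x))$ for each $x\in\X^*$. Every $(x,z)\in\mathcal{W}$ has the following two properties.
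\begin{itemize}
\item[W1)] $(\sigma_x(s),z)\in\mathcal{W}$ for $0\leq s<d(x)$.
\item[W2)] If $x\notin G$, then $\|v(x)-z_l\|\leq\varepsilon/4$ for some $l$.
\end{itemize}
Both are clear for $x\in G$. Otherwise write $x=\sigma(s_0)$ as in the definition of $\mathcal{W}$. If $s_0=0$, both follow from \eqref{label}. If $s_0>0$, concatenating $\sigma|_{[0,s_0]}$ with $\sigma_x$ gives W1, and W2 holds because $v(x)=\sigma'(s_0)$ is within $\kappa\theta$ of $\sigma'(0)$.

\textbf{Step 3: an index function.} Let $\iota(x,z)$ be the $\ell(x)$-th smallest element of $I(z)$, and define
\[
\iota(x):=\max\{\iota(x,z)\mid(x,z)\in\mathcal{W}\}\in\{1,\dots,3n\}.
\]
Let $x_k\to x$ in $\X^*$, and pass to a subsequence along which maximizers $z^k$ converge to some $z$. Then $(x,z)\in\mathcal{W}$. For large $k$ we have $I(z^k)\supset I(z)$ and $\ell(x_k)\leq\ell(x)$. Therefore
\[
\iota(x_k)\leq\iota(x,z)\leq\iota(x),
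\]
and the first inequality is strict if $\ell(x_k)<\ell(x)$. So $\iota$ is upper semicontinuous, and $\ell$ is locally constant on each level set $C_i:=\{\iota=i\}$. In particular, $v$ is continuous and locally OSL on $C_i$.

Since $\sigma_x\subset Y_{\ell(x)}$, W1 gives $\iota(\sigma_x(s))\geq\iota(x)$. By upper semicontinuity, an initial arc of $\sigma_x$ lies in $C_{\iota(x)}$. Finally, W2 applied to a maximizer gives
\begin{equation}\label{sign}
|w_i^\top v(x)|>\varepsilon/2,\qquad x\in C_i\setminus G .
\end{equation}

\textbf{Step 4: separation of signs.} Let $H_i$ be the union of $G$ and the points $\sigma(s)\neq0$, $0\leq s\leq\theta$, of the shortest paths whose initial data lie in the closure of
\[
\{(x,v(x))\mid x\in C_i\setminus G,\ w_i^\top v(x)<0\}.
\]
The set $H_i$ is closed in $\X^*$. A point $x\in C_i\setminus G$ belongs to $H_i$ if and only if $w_i^\top v(x)<0$. Sufficiency is immediate. For necessity, write $x=\sigma(s)$, where $w_i^\top\sigma'(0)\leq-\varepsilon/2$ by \eqref{sign}. If $s=0$, then $v(x)=\sigma'(0)$ by continuity of $v$ on $C_i$. If $s>0$, then $\|v(x)-\sigma'(0)\|\leq\varepsilon/4$. In both cases $w_i^\top v(x)<0$.

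Give the points of $C_i\setminus H_i$ rank $2i-1$, and those of $C_i\cap H_i$ rank $2i$. The rank is upper semicontinuous on $\X^*$. Hence the sets
\[
\X_m:=\X_0\cup\{\text{rank}\geq6n+1-m\},\quad1\leq m\leq6n,
\]
are closed, and $\X_{6n}=\X$. Let $v_m$ be the restriction of $v$ to $\mathcal{S}_m$. Property L2 follows from Step 3.

For L1, we already know that an initial arc of $\sigma_x$ stays in $C_i$. It avoids $\X_0$ and $H_i$ when $x$ does, by closedness. If $x\in C_i\cap H_i$, then $x\in G$ or $w_i^\top v(x)<0$, and in both cases an initial arc stays in $H_i$.

For L3, let $x\in\overline{\mathcal{S}}_m$, where $\mathcal{S}_m\subset C_i$. If $x\in G$, then $\Lambda_m(x)$ is a single unit vector. Otherwise a neighborhood of $x$ misses $G$. By \eqref{sign}, the numbers $w_i^\top w$, $w\in\Lambda_m(x)$, then have a common sign and modulus at least $\varepsilon/2$. Thus L3 holds with $b=\varepsilon/2$.

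\textbf{Item b).} Take a Whitney stratification of $\X$, with $\{0\}$ as a stratum and $d$ analytic on each stratum. For $0\leq k<n$, choose definably a nearest point of $x$ in the union of the strata of dimension at most $k$. If this point lies in a $k$-dimensional stratum, let $N_k(x)$ be the orthogonal projector onto the normal space of that stratum at that point. Otherwise put $N_k(x):=0$. As a map on $\X$, $N_k$ is continuous at every point of a $k$-dimensional stratum.

Let $e_0,\dots,e_n$ be the vertices of a regular simplex centered at the origin. For $c=(c_0,\dots,c_{n-1})\in\{0,\dots,n\}^n$, let $R_c$ be the closure of the set of pairs $(x,w)$, $w\in\Lambda(x)$, such that $i=c_k$ maximizes $e_i^\top N_k(x)w$ for every $k$. Let $A_c$ be the closure of the union of $\{0\}$ and all shortest paths with initial data in $R_c$. The stars $A_c$ cover $\X$.

Suppose that $x$ has more than one optimal direction, and let $w\in\Lambda_{A_c}(x)$. We claim that $(x,w)\in R_c$. A path in $A_c$ that leaves $x$ in direction $w$ continues through transit points. Each of these is a limit of points on the paths generating $A_c$, and the velocities converge too, by uniqueness of the optimal direction. A diagonal argument gives $(x,w)=\lim_j(\sigma_j(s_j),\sigma_j'(s_j))$, where $\sigma_j$ has initial data in $R_c$. Since $x$ is not a transit point, $s_j\to0$. This proves the claim.

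Let $k$ be the dimension of the stratum of such a point $x$. Its optimal directions share their tangential component. Hence $k<n$ and $N_k(x)w\neq0$ for all of them. By the claim and the continuity of $N_k$ at $x$,
\[
e_{c_k}^\top N_k(x)w>0\quad\text{for all }w\in\Lambda_{A_c}(x).
\]
So no vector of $\conv\Lambda_{A_c}(x)$ is tangent to the stratum. At almost every time, an absolutely continuous curve is tangent to the stratum in which it lies. Therefore a curve in $A_c\setminus\{0\}$ with $y'\in\conv\Lambda_{A_c}(y)$ is, at almost every time, at a point with one optimal direction. It thus has unit speed.

Apply Lemma \ref{lem:reduce} $n$ times to each $A_c$, obtaining stars $A_c=Y_1^c\supset\dots\supset Y^c_{2n+1}=\{0\}$. Starting from $\X_0$, adjoin $Y^c_{2n},\dots,Y^c_1$ one at a time, for one $c$ after another. Each resulting layer is relatively open in some $Y_l^c$ and misses $Y^c_{l+1}$. With $v_m$ given by $\Lambda_{Y_l^c}$, it satisfies L1 and L2. Since $\Lambda_m\subset\Lambda_{A_c}$, it satisfies L3 with $b=1$. There are at most $2n(n+1)^n$ layers.

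\subsection{Proof of Lemma \ref{lem:width}}\label{app:width}
We drop the index $m$ from $\rho$, $\eta$, $\mu$ and $\omega$.

\textbf{Step 1: the map $U_m$.} We have $0\leq\mu\leq\max\{0,-\nu^\top v\}$, so $\|v+\mu\nu\|\leq1$. The triples $(x,p,v)$ in \eqref{U} form a closed set, on which $\mu\nu$ is continuous. This is clear where $\rho>0$ or $h>0$. Where $\rho=h=0$, we have $v\in\Lambda(x)$, so $\nu^\top v\geq0$, and the bound on $\mu$ gives continuity. Since $p$ and $v$ are locally bounded, Carath\'eodory's theorem shows that $U_m$ has a closed graph. On $\partial\X$, the inequality $\nu^\top(v+\mu\nu)\geq0$ follows from the definition of $\mu$ if $\rho>0$, and from $\nu^\top v\geq0$ if $\rho=0$. Note that $U_m=\conv\Lambda_m$ on $\overline{\mathcal{S}}_m$, and $U_m=\{v_m\}$ on $\mathcal{S}_m$.

\textbf{Step 2: growth of $\rho$.} Let $a\in(0,1]$. Consider a time at which a solution $y$ and $\rho\circ y$ are differentiable, with $y'\in U_m(y)$, $\eta(y)\geq a$ and $0<\rho(y)\leq\min\{\bar\rho,\eta(y)/2\}$. The nearest points of $y$ in $\overline{\mathcal{S}}_m$ lie in the compact set
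\[
\{p\in\X_m\mid\dist(p,\X_{m-1})\geq a/2,\ \|p\|\leq1/a\}\subset\mathcal{S}_m,
\]
on which $v_m$ is OSL. Write $y'=\sum_i\lambda_i(f_i+\mu_i\nu)$ as a convex combination, with nearest points $p_i$ and $f_i=v_m(p_i)$. The function $\|y-p_i\|$ touches $\rho\circ y$ from above, so $\rho\rho'=(y-p_i)^\top y'$ for each $i$. Averaging, with $\bar\mu:=\sum_i\lambda_i\mu_i\in[0,1]$, gives
\begin{align*}
\rho\rho'={}&\sum_i\lambda_i(y-p_i)^\top f_i\\
&+\tfrac12\sum_{i,j}\lambda_i\lambda_j(p_i-p_j)^\top(f_i-f_j)\\
&+\bar\mu\sum_i\lambda_i(y-p_i)^\top\nu(y).
\end{align*}
The first sum is nonpositive, by L1 and the minimality of $p_i$. The second is at most a constant times $\rho^2$, by \eqref{osl}. The third term occurs only if $h(y)<\rho^2$. In that case
\[
0\leq h(p_i)\leq h(y)+\nu(y)^\top(p_i-y)+C\rho^2,
\]
where $C$ bounds the Hessian of $h$, so this term is at most $(1+C)\rho^2$. Hence
\begin{equation}\label{gron}
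\rho'\leq L(a)\rho,
\end{equation}
where $L(a)\geq1$ can be taken nonincreasing in $a$.

\textbf{Step 3: decrease of $d$.} For each $R\geq0$ there is $\delta(R)\in(0,\bar\rho]$ such that every solution $y:[0,1]\to\X$ with $\|y(0)\|\leq R$ and $\rho(y)\leq\delta(R)$ satisfies
\begin{equation}\label{drop}
d(y(1))\leq d(y(0))-b^2/2 .
\end{equation}
Otherwise, the compactness theorem for bounded differential inclusions with closed graph and convex values \cite{CLSW} would give a limit solution in $\overline{\mathcal{S}}_m$ along which $d$ drops by at most $b^2/2$. This contradicts L3 and \eqref{decay}. We take $\delta$ nonincreasing.

\textbf{Step 4: the width.} For $a\in(0,1]$, let
\[
\beta(a):=\min\{a/2,\ \delta(1/a),\ e^{-L(a)/a}\}.
\]
This function is positive and nondecreasing. Put $\omega(0):=0$ and $\omega(a):=a^{-1}\int_0^a\beta$. Then $\omega$ is continuous and $0<\omega\leq\beta$ on $(0,1]$.

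To prove i), suppose that $\rho(y(0))=0<\rho(y(\tau))$, and let $s_0$ be the last zero of $\rho\circ y$ before $\tau$. On $(s_0,\tau]$ we have $\eta(y)>0$, because $y\in\mathcal{F}_m$. For small $a>0$, let $s_1\geq s_0$ be the least time such that $\eta(y)\geq a$ on $[s_1,\tau]$. Either $s_1=s_0$ or $\eta(y(s_1))=a$, so $\rho(y(s_1))\leq\omega(a)$. For $a<1/\tau$, \eqref{gron} gives
\[
\rho(y(\tau))\leq e^{L(a)(\tau-1/a)}\leq e^{\tau-1/a}.
\]
Letting $a\to0$ yields a contradiction.

To prove ii), consider a unit interval $[s,s+1]$ in the domain of $y$. On it, $1/\eta(y)\geq1+\|y\|\geq\|y(s)\|$ wherever $\eta(y)>0$, and $\rho(y)=0$ elsewhere. So $\rho(y)\leq\delta(\|y(s)\|)$, and \eqref{drop} applies on this interval. Since $d\geq0$, the domain is bounded.

\subsection{Proof of Lemma \ref{lem:wp}}\label{app:wp}
The sets \eqref{sets} are closed, and $\mathcal{F}_m\cup\mathcal{J}_m=\X$. The jump map is continuous, and the flow map has the required properties by Lemma \ref{lem:width}.

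Near each point of $\mathcal{F}_m\setminus\mathcal{J}_m$, the set $\mathcal{F}_m$ coincides with $\X$. By Lemma \ref{lem:width}, every admissible velocity there lies in the tangent cone of $\X$. By \cite[Proposition~6.10]{GST}, a nontrivial solution exists from each state, and a maximal solution is complete unless it escapes to infinity in finite time or jumps out of $\mathcal{K}$. The first alternative is excluded by $\|\dot x\|\leq\gamma d(x)\leq\gamma(\|x\|+\max_{\partial\X}d)$. The second is excluded by the definition of the jump map.

To obtain a complete solution with priority to jumps, jump whenever $x\in\mathcal{J}_m$, and otherwise flow until $\mathcal{J}_m$ is first reached.

\subsection{Proof of Theorem \ref{the1}}\label{app:the1}
Item i) is contained in Lemma \ref{lem:wp}. For $m\geq1$, the function $\omega_m\circ\eta_m$ vanishes exactly on $\X_{m-1}$. Hence
\begin{equation}\label{trace}
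\X_m\cap\mathcal{F}_m=\overline{\mathcal{S}}_m,\qquad\X_m\cap\mathcal{J}_m=\X_{m-1}.
\end{equation}
In particular, $\mathcal{F}_m$ misses $\mathring\X_0$, so $d\geq r$ on $\mathcal{F}_m$. The time change $s=\int\gamma d(x)\,dt$ turns a flow in mode $m$ into a solution of $y'\in U_m(y)$. By Lemma \ref{lem:width}ii), every such flow lasts a finite time. Every maximal solution therefore counts down to mode $0$.

Consider a maximal solution from $(x_0,K)$. We claim that $x\in\X_m$ whenever the mode is $m$. This holds initially, since $\X_K=\X$. For $m\geq1$, it is preserved by flows, by \eqref{trace} and Lemma \ref{lem:width}i), and by jumps, by \eqref{trace}. The solution thus enters mode $0$ in $\X_0$. From then on it obeys $\dot x=-\gamma x$ and never meets $\mathcal{J}_0$.

An arbitrary maximal solution reaches mode $0$ within $K$ jumps. It then either stays in that mode and converges to $\mathcal{A}$, or jumps to mode $K$ and behaves as just described. This gives global attractivity and the bound $2K+1$. Solutions starting near $\mathcal{A}$ are in mode $0$ and obey $\dot x=-\gamma x$ forever, which gives stability. This proves ii).

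Now let a solution from $(x_0,K)$ give priority to jumps. By \eqref{trace}, its flow in mode $m\geq1$ lies in $\mathcal{S}_m$ before the final instant. There $U_m=\{v_m\}$, so $\|y'\|=1$. For a layering with $b=1$, every solution from $(x_0,K)$ flows in $\overline{\mathcal{S}}_m$, and L3 gives $\|y'\|=1$ with no priority rule. In both cases, \eqref{decay} yields
\[
\|\dot x\|=\gamma d(x),\qquad\tfrac{d}{dt}d(x)=-\gamma d(x)
\]
almost everywhere. These identities also hold in mode $0$. Hence $d(x)=e^{-\gamma t}d(x_0)$, and the length traveled by time $t$ is $(1-e^{-\gamma t})d(x_0)$. This proves \eqref{opt}. The velocity is Lipschitz because $\sigma'$ is.

\subsection{Proof of Theorem \ref{the2}}\label{app:the2}
Let $p$ be the point of the sphere $\partial\X$ farthest from $0$, and let $\Sigma$ be the unit sphere of $T_p\partial\X$. A path that leaves $p$ along a straight line not tangent to the sphere meets neither the ball again nor the target. So $\Lambda(p)\subset\Sigma$, and symmetry about the line through $0$ and $p$ gives $\Lambda(p)=\Sigma$.

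Let $\mathcal{Q}_p$ be the set of modes whose flow set contains $p$, and let $F_m(p)$ be the set of velocities allowed at $p$ in mode $m\in\mathcal{Q}_p$. We have $0\notin F_m(p)$, since otherwise there would be a complete solution resting at $p$. As $F_m(p)$ is closed and convex, there is a vector $w_m$ with $w_m^\top f>0$ for all $f\in F_m(p)$.

\textbf{Item i).} Fix $v\in\Sigma$, and take transit points $y_k\to p$ on a shortest path that leaves $p$ in direction $v$. Their unique optimal directions tend to $v$. A solution that traces a shortest path from $y_k$ has, at some point within path length $1/k$ of $y_k$, an admissible velocity that is a nonnegative multiple of the tangent of that path. These tangents tend to $v$ by the curvature bound. Pass to a subsequence with a constant mode $m$. The basic conditions then give
\begin{equation}\label{ray}
m\in\mathcal{Q}_p,\qquad\lambda v\in F_m(p)\ \text{for some }\lambda\geq0 .
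\end{equation}
Necessarily $\lambda>0$, so $w_m^\top v>0$.

Suppose that $|\mathcal{Q}_p|\leq n-1$. Since $\dim T_p\partial\X=n-1$, some $v\in\Sigma$ is orthogonal to all but one of the $w_m$. After a change of sign, its inner product with the remaining one is nonpositive. This is a contradiction, so $|\mathcal{Q}|\geq n$. For $n\geq3$ the set $\Sigma$ is infinite, so by \eqref{ray} some $F_m(p)$ is not a singleton.

\textbf{Item ii).} There is a mode $m$ such that $(p,m)$ is outside the jump set, since otherwise a complete solution could jump forever at $p$. The jump set is closed, so solutions in mode $m$ cannot jump near $p$. Suppose that a solution tracing a shortest path existed from $(y,m)$ for every $y$ near $p$. The argument above would then give \eqref{ray}, with this same $m$, for both $v$ and $-v$. By convexity $0\in F_m(p)$, which is impossible.

\end{document}
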